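# Aliasing in Bit Blasted Probabilistic Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bit blasting turns a hybrid probabilistic program into a discrete program over fixed-point numbers, on which inference is exact. When every distribution is discretized soundly, one expects the computed posterior to approach the true one as the bitwidth grows. We show that this can fail once a program observes the result of arithmetic, and we determine what happens instead. Up to tie-breaking, the limit is the true posterior reweighted by a periodized box spline. The spline is built from the integer linear relations that the program's values satisfy on the observed event. This yields a decidable criterion for convergence to the right answer. Surprisingly, the normal model with unknown mean and scale, written as `mu + sigma*Z`, converges to the wrong posterior on every nonconstant data set of three or more points. Widening each observation restores convergence, but no fixed number of grid steps suffices.

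## 1 Introduction

Probabilistic programs that mix continuous and discrete choices are hard for most inference algorithms. Garg, Holtzen, Van den Broeck and Millstein [5] address them with *bit blasting*. Their system HyBit represents each continuous variable as a random fixed-point number and runs exact discrete inference on the result. They prove that many densities can be bit blasted *soundly*, meaning that every grid cell receives exactly its continuous probability.

Soundness concerns only the inputs of a program. The program goes on to compute in fixed-point arithmetic, and it conditions on data by testing fixed-point numbers for equality. This raises a question that, to our knowledge, has not been asked: **as the number of bits grows, what does the posterior converge to?**

The usual argument that rounding errors vanish does not apply. An equality test accepts a window of one grid step, and each rounding error is also about one grid step. Adding bits shrinks both at the same rate. We show that their interaction leaves a factor $w$ in the posterior, which we call the *aliasing factor*. Table 1 gives examples.

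*Table 1. Aliasing factors under truncation. The unnormalized posterior has the correct limit exactly when $w=1$. In the last row, $R$ is the range of the data in units of their common spacing.*

| Observation | Factor $w$ |
|---|---|
| `mu + Z == c`, with `Z` used nowhere else | $1$ |
| `X*Y == 1`, or `X*X + Y*Y == 1` | $1$ |
| `X/Y == 1`, with $0<Y<1$ | $1/Y$ |
| `1.5*X == 1` | $3/2$ for even $b$, $0$ for odd $b$ |
| `mu + sigma*Z[i] == c[i]` for $i\le n$, with $\sigma\ge1$ | between $\sigma^{n-2}/R$ and $\sigma^{n-2}$ |

Our contributions are the following.

1. Section 2 gives three short programs that no bitwidth gets right in the limit.
2. Section 3 determines the limit for loop-free programs with analytic operations and nondegenerate observations. The formula is exact for stochastic rounding. For deterministic rounding it is exact except at certain ties, where we prove two-sided bounds and, for rational relations, asymptotic periodicity in the bitwidth.
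3. Section 4 gives a decidable criterion for correctness in the limit, and a repair that works for all of these programs.
4. Section 5 shows that additive noise is safe and computes the limit for location-scale models.

## 2 Motivating Examples

Throughout, $b$ is the number of bits after the binary point, $N=2^b$ and $h=1/N$. We assume enough integer bits to avoid overflow.

The *true posterior* for `observe(e == c)` is the limit of conditioning the real-valued program on $|e-c|\le\delta$ as $\delta\to0$ [8, 11]. This convention already settles the Borel–Kolmogorov ambiguity, so the discrepancies below come from the arithmetic alone.

### 2.1 Observing a Ratio

```
X = uniform(0.25, 1);  Y = uniform(0.25, 1)
observe(X / Y == 1)
return Y
```

Given $Y=y$, the event $|X/Y-1|\le\delta$ confines $X$ to an interval of length $2\delta y$. So the true posterior density is proportional to $y$, and its mean is $7/10$.

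On the grid, $X\ne Y$ implies $|X/Y-1|\ge h/Y>h$. Whether the quotient is rounded up or down, the test succeeds exactly when $X=Y$. The computed posterior is uniform at every bitwidth, and its mean tends to $5/8$.

### 2.2 Oscillating with the Bitwidth

```
X = uniform(0, 2);  heads = flip(0.5)
observe((if heads then 1.5 * X else X) == 1)
return heads
```

The two branches have likelihoods in the ratio $2/3:1$, so the true probability of heads is $2/5$.

Under truncation, the first branch accepts $X=n/N$ exactly when $3n\in\{2N,2N+1\}$. This has one solution for even $b$ and none for odd $b$. The second branch always has one solution. The computed probability therefore alternates between $1/2$ and $0$.

### 2.3 Learning a Noise Level

We fit a single normal distribution to the nine data points of Example 2 in [5].

```
mu = uniform(-16, 16);  sigma = uniform(1, 16)
for c in [5, 5, 5, 5, 5, 5, -5, -5, -5]
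    Z = normal(0, 1)          # truncated to [-32, 32)
    observe(mu + sigma * Z == c)
end
```

For $\sigma>1$ the product `sigma * Z` skips grid points. A given datum is reachable for a fraction $1/\sigma$ of the nearby parameter values, and this is how the discrete program produces the factor $1/\sigma$ of the normal density. The likelihood needs nine such factors. But equal data are reachable together, so it gets only two.

By Theorem 8, the limit is the true posterior reweighted by $\sigma^7$. The joint mode moves from $\sigma=\sqrt{200/9}\approx4.71$ to $\sigma=10$. The same theorem shows that distinct data do not remove the problem.

## 3 Aliasing: Key Insights

This section treats a fixed-point execution as a lattice point near the manifold of real executions. Computing the limit then amounts to counting lattice points in a thin tube. Proofs are in the appendix.

### 3.1 Programs and Their Two Semantics

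A loop-free program is a finite weighted sum over its control-flow paths, so we study one path at a time.

**Definition 1 (path).** A path consists of:

- inputs $x=(z_1,\dots,z_d)$ with joint density $\rho$;
- instructions $z_{d+j}:=g_j(z_1,\dots,z_{d+j-1})$ for $1\le j\le r$;
- observations $z_{i_l}=c_l$ for $1\le l\le k$, where each $c_l$ is a dyadic rational.

Put $D=d+r$, $q=r+k$ and $m=d-k$. The *real trace* of $x$ is the vector $T(x)\in\mathbb R^D$ of all values computed in exact arithmetic. The *constraints* $G=(G_1,\dots,G_q)$ are
$$G_j(z)=z_{d+j}-g_j(z),\qquad G_{r+l}(z)=z_{i_l}-c_l .$$

**Definition 2 (regular path).** A path is *regular* if the following hold.

1. $\rho$ is bounded and vanishes outside a compact set $B$, and $G$ is real-analytic on an open neighborhood $\Omega$ of $T(B)$.
2. The Jacobian $G'$ has rank $q$ on $M=\{z\in\Omega:G(z)=0\}$.
3. $\rho$ is continuous at $\nu$-almost every point of $M$, where $\nu$ is $m$-dimensional surface measure divided by $\sqrt{\det G'G'^{\top}}$.

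All paths below are regular. After shrinking $\Omega$, the manifold $M$ has finitely many connected components.

A *query* is a bounded measurable function $\varphi$ of the trace that is continuous at $\nu$-almost every point of $M$. Branch conditions with $\nu$-null boundaries can be included in $\varphi$ as indicators. By the coarea formula, the true unnormalized posterior is the measure $d\Pi=\rho\,d\nu$:
$$\Pi(\varphi)=\lim_{\delta\to0}\,(2\delta)^{-k}\,\mathbb E\big[\varphi(T(X));\ |T(X)_{i_l}-c_l|\le\delta\text{ for all }l\big].$$
A component $C$ of $M$ is *live* if $\Pi(C)>0$.

**Definition 3 (bit blasted semantics).** The inputs are discretized soundly, as $h\lfloor NX\rfloor$. Instruction $j$ returns $h\lfloor Ng_j+o_j\rfloor$.

- In a *fixed rounding mode*, the offsets $o_j\in[0,1)$ are constants. Offset $0$ truncates and offset $1/2$ rounds to nearest.
- In *stochastic rounding*, they are independent and uniform on $[0,1)$.

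For the resulting trace $z^b$, put
$$\Pi_b(\varphi)=N^k\,\mathbb E\big[\varphi(z^b);\ z^b_{i_l}=c_l\text{ for all }l\big].$$
The path is *consistent* if $\Pi_b(\varphi)\to\Pi(\varphi)$ for every query.

We allow several modes because [5] does not prescribe how products and quotients are rounded. We compare unnormalized measures because, as Section 2.2 shows, a constant factor on one path changes the posterior of the whole program.

Give each observation an arbitrary offset $o_j\in[0,1)$ too, and let $Q=\prod_{j\le q}(o_j-1,o_j]$. In a fixed mode and for large $b$, a grid point $z\in h\mathbb Z^D$ is an accepted trace exactly when its *error vector* $\varepsilon=NG(z)$ lies in $Q$.

### 3.2 Relations and Multipliers

If error vectors were spread evenly over $\mathbb R^q$, the unit cube $Q$ would receive the correct weight. The obstacle is the following.

**Definition 4 (relation).** A *relation* on a component $C$ is a vector $a\in\mathbb Z^D$ such that $a\cdot z$ is constant on $C$. The relations form a lattice $\Lambda_C$. Each relation is normal to $C$, so it has unique *multipliers* $\lambda_j(a,z)$, analytic in $z\in C$, with
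$$a=\sum_{j=1}^q\lambda_j(a,z)\,\nabla G_j(z).$$

**Example 1.** In Section 2.1 the trace is $(x,y,z_3)$, with $G_1=z_3-x/y$ and $G_2=z_3-1$. The observation forces $x=y$, so $(1,-1,0)$ is a relation. Its multipliers are $(-y,y)$.

Let the $s$ rows of a matrix $A$ be a basis of $\Lambda_C$. Let $\kappa_C$ be the constant value of $Az$ on $C$. Collect the multipliers of the rows in an $s\times q$ matrix $L(z)$, so that $A=L(z)G'(z)$ and $L(z)$ has rank $s$.

If a grid point $z'$ lies within $O(h)$ of $z\in C$, its error vector satisfies
$$L(z)\varepsilon+O(h)=N(Az'-\kappa_C)\in\mathbb Z^s-N\kappa_C .$$
Thus the relations confine error vectors to a family of parallel affine subspaces.

**Definition 5 (aliasing measure).** For $z\in C$ and a *phase* $\theta\in\mathbb R^s/\mathbb Z^s$, consider the subspaces $\{\varepsilon:L(z)\varepsilon=y\}$ with $y\in\theta+\mathbb Z^s$. The measure $W_{z,\theta}$ is $(q-s)$-dimensional volume on their union, divided by $\sqrt{\det LL^\top}$. For $s=0$ it is Lebesgue measure on $\mathbb R^q$.

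If $U$ is uniform on $Q$, the density of $L(z)U$ is a *box spline* [3]. The number $W_{z,\theta}(Q)$ is the sum of that spline over $\theta+\mathbb Z^s$.

### 3.3 What does bit blasting converge to?

Call a sequence of bitwidths tending to infinity *stable* if, for each component $C$, the point $-N\kappa_C$ converges modulo $\mathbb Z^s$ to a phase $\theta_C$. Every sequence has a stable subsequence. If all $\kappa_C$ are dyadic, the full sequence is stable with phase $0$. Given a stable sequence, write $W_z=W_{z,\theta_C}$ for $z\in C$.

The key lemma says that relations are the only constraint on the error vectors.

**Lemma 1.** *Along a stable sequence, every continuous compactly supported function $\Psi$ on $\Omega\times\mathbb R^q$ satisfies*
$$N^{-m}\sum_{z\in\Omega\cap h\mathbb Z^D}\Psi\big(z,NG(z)\big)\ \longrightarrow\ \int_M\int\Psi(z,\varepsilon)\,W_z(d\varepsilon)\,\nu(dz).$$

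The indicator of $Q$ is discontinuous, so a *tie* can occur when one of the subspaces meets $Q$ inside a face. The next condition makes ties harmless.

**Definition 6 (tie-free).** A constraint is *linear* if it is affine with rational slopes and a dyadic constant term. It is *pinned* on $C$ if $\nabla G_j(z)$ lies in the real span of $\Lambda_C$ for all $z\in C$. A path is *tie-free* if every constraint pinned on a live component is linear.

Write $\operatorname{sinc}t=\sin(\pi t)/(\pi t)$.

**Theorem 2.** *Let $b$ run through a stable sequence and let $\varphi\ge0$ be a query.*

*(a) In any fixed rounding mode,*
$$\int\varphi\,W_z(Q^\circ)\,d\Pi\le\liminf\Pi_b(\varphi)\le\limsup\Pi_b(\varphi)\le\int\varphi\,W_z(\overline Q)\,d\Pi .$$

*(b) If the path is also tie-free, then $\Pi_b(\varphi)\to\int\varphi\,w\,d\Pi$ with $w(z)=W_z(Q)$.*

*(c) Under stochastic rounding, $\Pi_b(\varphi)\to\int\varphi\,w\,d\Pi$ for every regular path, with*
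$$w(z)=\sum_{\xi\in\mathbb Z^s}\cos(2\pi\,\xi\cdot\theta_C)\prod_{j=1}^q\operatorname{sinc}^2\lambda_j(A^\top\xi,z).\tag{1}$$

**Example 2.** For the ratio of Section 2.1, formula (1) gives
$$w=\sum_{\xi_1,\xi_2}\operatorname{sinc}^2(\xi_1y)\operatorname{sinc}^2(\xi_1y+\xi_2)=\sum_{\xi_1}\operatorname{sinc}^2(\xi_1y)=1/y .$$
This cancels the factor $y$ in the true posterior. In Section 2.2, the first branch has the relation $x=2/3$. Its phase alternates between $1/3$ and $2/3$, which explains the oscillation.

Even at a tie, rational relations lead to nothing worse than periodic oscillation.

**Theorem 3.** *Suppose every $\kappa_C$ is rational. In any fixed rounding mode there is a period $P$ such that, on each residue class of $b$ modulo $P$, $\Pi_b(\varphi)$ converges for every query $\varphi$.*

## 4 Consistent Bit Blasting

### 4.1 A Criterion

In (1), the zero relation contributes the correct value $1$. Any other relation drops out when one of its multipliers is a nonzero integer. The corresponding error then sweeps the relation through a whole number of grid steps, as dither does in signal processing [10].

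**Definition 7 (self-dithering).** A path is *self-dithering* if, for every live component $C$ and every nonzero $a\in\Lambda_C$, some multiplier $\lambda_j(a,\cdot)$ is a nonzero integer constant on $C$.

**Theorem 4.**

*(a) A path that is consistent in every fixed rounding mode is self-dithering. For tie-free paths the converse holds.*

*(b) A self-dithering path is consistent under stochastic rounding. If $\kappa_C$ is dyadic on all live components, the converse holds.*

**Example 3.** The tie-free hypothesis cannot be dropped. Let `X` be uniform on $[-1/2,1/2)$ and observe `X + (-X)*X == 0`. Here $M$ is a single point, at which $G'$ is an integer matrix of determinant $\pm1$. So the path is self-dithering. Yet truncation accepts both $X=0$ and $X=h$, which doubles the weight.

Although the criterion quantifies over infinitely many relations, it can be checked statically.

**Corollary 5.** *Consider regular paths over $+,-,\times,/$ and dyadic constants, with $\rho$ positive inside a rational box and zero outside it. It is decidable whether such a path is self-dithering, and whether it is tie-free.*

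### 4.2 A Repair

Replace each equality by the test $|z_{i_l}-c_l|\le\omega h$, for an integer $\omega=\omega(b)$. This takes two comparisons with constants, which HyBit already supports. Define $\Pi_b^\omega$ as in Definition 3, with normalization $((2\omega+1)h)^{-k}$.

**Theorem 6.** *If $\omega\to\infty$ and $\omega h\to0$, then $\Pi^\omega_b(\varphi)\to\Pi(\varphi)$ for every regular path, query and rounding mode. If $\rho$ and $\varphi$ are Lipschitz, the error is $O(1/\omega+\omega h)$. In contrast, no constant $\omega$ repairs the program of Section 2.1 under truncation.*

Taking $\omega=2^{\lfloor b/2\rfloor}$ gives error $O(2^{-b/2})$. Informally, one should compute with all the fractional bits and compare only the leading half.

## 5 Analytical Evaluation

We now apply the theory to common modeling patterns. All results are derived for the semantics of Definition 3; we report no experiments. We consider two questions.

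- **Q1:** Which familiar observations are safe? (Section 5.1)
- **Q2:** How large is the error in a standard statistical model? (Section 5.2)

### 5.1 Which observations are safe?

**Proposition 7.** *A path is consistent in every fixed mode and under stochastic rounding in either of these cases.*

*(a) Every relation on a live component is an integer combination of the gradients of linear constraints.*

*(b) Each observed value is computed as $v_l+Z_l$, where $v_l$ is an earlier value and $Z_l$ is an input used nowhere else.*

Part (a) covers `X*Y == 1`, since $1$, $x$ and $1/x$ are linearly independent. It also covers `X*X + Y*Y == 1`, since the only linear dependence among $1,x,y,x^2,y^2$ on a circular arc is the observed one.

Part (b) covers the observations in the three motivating examples of [5], when `normal(mu, s)` is built as `mu` plus a soundly discretized centered normal. So aliasing does not arise in those examples.

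### 5.2 How wrong is a location-scale model?

Generalize Section 2.3 as follows. The pair $(\mu,\sigma)$ has a positive continuous density on a closed rectangle with $\sigma>0$. Independently, $Z_1,\dots,Z_n$ are drawn from a positive continuous density on a compact interval that contains every possible $(c_i-\mu)/\sigma$ in its interior. The program observes `mu + sigma*Z[i] == c[i]` for each $i$.

Suppose the data are dyadic and not all equal. Write $c_i=\min c+p_i\Delta$ with $\Delta>0$ and integers $p_i$, and let $R=\max_i p_i$. Let $K_\sigma(y)$ be the number of integers in $[y,y+1/\sigma)$.

**Theorem 8.** *In any fixed mode that rounds all the products with the same offset, $\Pi_b(\varphi)\to\int\varphi\,w\,d\Pi$, where*
$$w(\sigma)=\sigma^n\int_0^1\!\!\int_0^1\prod_{i=1}^nK_\sigma(\alpha+p_i\beta)\,d\alpha\,d\beta .\tag{2}$$

*(a) If $n\ge3$, then $w$ is not constant on any interval. Hence the normalized posterior converges to the wrong distribution.*

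*(b) With $\gamma=1+1/\sigma-\lceil1/\sigma\rceil\in(0,1]$,*
$$\frac{\gamma^2}{R}\big(\sigma\lceil1/\sigma\rceil\big)^n\le w(\sigma)\le\big(\sigma\lceil1/\sigma\rceil\big)^n .$$

*(c) For $\sigma\ge1$, we have $\sigma^{n-2}/R\le w(\sigma)\le\sigma^{n-2}$.*

By (b), bit blasting in effect replaces the factor $1/\sigma$ in each datum's likelihood by $\lceil1/\sigma\rceil$. So the distortion grows with the amount of data.

For instance, take Gaussian noise and a uniform prior with $\sigma\in[1,\sigma_1]$. Let $n\to\infty$ with $\log R=o(n)$ and sample variance bounded away from zero. The limit posterior has density proportional to
$$w(\sigma)\,\sigma^{-n}\exp\Big(-\sum_i(c_i-\mu)^2/2\sigma^2\Big).$$
By (c), the prefactor lies between $1/(R\sigma_1^2)$ and $1$. The exponential grows by a factor $e^{\Omega(n)}$ between any two fixed values of $\sigma$, uniformly in $\mu$. Thus the limit posterior concentrates at $\sigma_1$, the top of the prior range, whatever the actual noise level.

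## 6 Related Work

*Discretization approaches.* The closest work is that of Garg et al. [5]. They prove soundness for individual densities, and they correct the error of one inequality observation inside that construction. They make no convergence claim for whole programs, so our results contradict none of their theorems. AQUA [7] and GuBPI [2] condition on continuous data by scoring with a likelihood, which avoids testing rounded values for equality. Slice [14] discretizes programs without arithmetic exactly, and leaves observations of probability zero out of scope.

*Conditioning on null events.* Shan and Ramsey [11] and Jacobs [8] explain that a posterior depends on the expression observed, and not only on the event it defines. We adopt that semantics, and our ratio program adapts an example from [11]. Replacing points by intervals is Jacobs's remedy for the paradoxes in real arithmetic. Theorem 6 adds that the interval must span an unbounded number of grid steps.

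*Rounding errors as random variables.* Vladimirov [13], extending work of Voevodin, proves that rounding errors of nonresonant linear maps are independent and uniform. He also studies the resulting holes and multiple preimages. Guihéneuf [6] treats generic sequences of linear maps, and Constantinides et al. [4] treat floating-point programs with random inputs. Mironov [9] shows that gaps in finite-precision noise can break differential privacy. Our setting is a nonlinear computation conditioned on an event of vanishing probability. There the conditioning itself creates resonances, so they cannot be assumed away.

*Dither and box splines.* Our analytic tools are classical. Poisson summation is the standard way to count lattice points. The role of the zeros of sinc in Definition 7 is that of Schuchman's dither condition [10] and of the lowest-order Strang–Fix condition for box splines [3, 12]. Our contribution is to show that a box spline governs the bit blasted posterior and to derive it from the program.

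## 7 Conclusion and Future Work

Sound discretization followed by exact inference need not converge to the true posterior. The discrepancy is controlled by integer relations among a program's values, and it is exponentially large for a basic statistical model. It can be detected statically and removed by widening observations.

Three problems remain open. We have no closed formula or criterion for deterministic rounding at nonlinear ties. We do not treat observations at which $G'$ loses rank. Finally, we do not know the best accuracy that a repair can achieve with $b$ bits.

## References

1. S. Basu, R. Pollack, M.-F. Roy. *Algorithms in Real Algebraic Geometry*, 2nd ed. Springer, 2006.
2. R. Beutner, C.-H. L. Ong, F. Zaiser. Guaranteed bounds for posterior inference in universal probabilistic programming. PLDI 2022.
3. C. de Boor, K. Höllig, S. Riemenschneider. *Box Splines*. Springer, 1993.
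4. G. Constantinides, F. Dahlqvist, Z. Rakamarić, R. Salvia. Rigorous roundoff error analysis of probabilistic floating-point computations. CAV 2021.
5. P. Garg, S. Holtzen, G. Van den Broeck, T. Millstein. Bit blasting probabilistic programs. *PACMPL* 8 (PLDI), Article 182, 2024.
6. P.-A. Guihéneuf. Spatial discretizations of generic dynamical systems. arXiv:1603.06480.
7. Z. Huang, S. Dutta, S. Misailovic. AQUA: Automated quantized inference for probabilistic programs. ATVA 2021.
8. J. Jacobs. Paradoxes of probabilistic programming. *PACMPL* 5 (POPL), Article 58, 2021.
9. I. Mironov. On significance of the least significant bits for differential privacy. CCS 2012.
10. L. Schuchman. Dither signals and their effect on quantization noise. *IEEE Trans. Communication Technology* 12, 1964.
11. C. Shan, N. Ramsey. Exact Bayesian inference by symbolic disintegration. POPL 2017.
12. G. Strang, G. Fix. A Fourier analysis of the finite element variational method. In *Constructive Aspects of Functional Analysis*, 1973.
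13. I. G. Vladimirov. Quantized linear systems on integer lattices: a frequency-based approach. arXiv:1501.04237 (reports from 1996).
14. K. Wu, J. Jacobs, K. Batz, A. Silva. Type-directed discretization of probabilistic programs. *PACMPL* 10 (OOPSLA2), Article 402, 2026.

## A Proof of Lemma 1

Write $e(t)=\exp(2\pi it)$ and $\hat\psi(\lambda)=\int\psi(\varepsilon)e(-\lambda\cdot\varepsilon)\,d\varepsilon$.

**The aliasing measure.** Let $\psi\in C_c^\infty(\mathbb R^q)$. The image of $\psi(\varepsilon)\,d\varepsilon$ under the surjection $L$ has a smooth compactly supported density, with Fourier transform $\xi\mapsto\hat\psi(L^\top\xi)$. By Definition 5, $W_{z,\theta}(\psi)$ is the sum of this density over $\theta+\mathbb Z^s$. Poisson summation gives
$$W_{z,\theta}(\psi)=\sum_{\xi\in\mathbb Z^s}e(\xi\cdot\theta)\,\hat\psi\big(L(z)^\top\xi\big).\tag{3}$$
Here $L(z)^\top\xi$ is the multiplier vector of the relation $A^\top\xi$.

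**Charts.** Near a point of a component $C$, complete $t=G(z)$ to analytic coordinates $(u,t)$, with $u$ in a ball of $\mathbb R^m$. Write $z=\zeta(u,t)$ and $dz=J(u,t)\,du\,dt$. Then $d\nu=J(u,0)\,du$.

The measures in the lemma are positive, so by uniform approximation it suffices to take $\Psi(z,\varepsilon)=\phi(z)\psi(\varepsilon)$ with smooth compactly supported factors. If the support of $\phi$ misses $M$, both sides vanish for large $N$. By a partition of unity, we may therefore assume that $\phi$ is supported in one chart.

**Summation.** Put $F_N(v)=\phi(hv)\,\psi(NG(hv))$ for $v\in\mathbb R^D$. By Poisson summation, the left side of the lemma equals $\sum_{a\in\mathbb Z^D}N^{-m}\hat F_N(a)$.

A derivative of order $p\ge1$ of $v\mapsto NG(hv)$ is $O(N^{1-p})$. Hence each derivative of $F_N$ is bounded uniformly in $N$. The support of $F_N$ has volume $O(N^{D-q})=O(N^m)$. Integration by parts gives
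$$N^{-m}|\hat F_N(a)|=O\big((1+|a|)^{-D-1}\big)$$
uniformly in $N$, so we may pass to the limit term by term.

Fix $a$ and substitute $hv=\zeta(u,h\varepsilon)$. On the support of the integrand,
$$N\,a\cdot\zeta(u,h\varepsilon)=N\,a\cdot\zeta(u,0)+\ell(u)\cdot\varepsilon+O(h),\qquad \ell(u)=\partial_t\zeta(u,0)^\top a .$$
Therefore
$$N^{-m}\hat F_N(a)=\int\phi(\zeta(u,0))\,\hat\psi(\ell(u))\,e\big(-N\,a\cdot\zeta(u,0)\big)\,J(u,0)\,du+o(1).$$

*Case 1: $a\notin\Lambda_C$.* The analytic function $a\cdot\zeta(u,0)$ is nonconstant, since otherwise $a\cdot z$ would be constant on the connected manifold $C$. Its gradient vanishes only on a null set, so it maps absolutely continuous measures to absolutely continuous measures. The integral tends to $0$ by the Riemann–Lebesgue lemma.

*Case 2: $a=A^\top\xi$ with $\xi\in\mathbb Z^s$.* From $A=LG'$ and $G'\partial_t\zeta=I$ we get $\ell=L^\top\xi$. The oscillating factor equals $e(-N\xi\cdot\kappa_C)$, which tends to $e(\xi\cdot\theta_C)$.

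Summing over $\xi$ and applying (3) proves the lemma. ∎

## B Proofs of Theorems 2 and 3

Lemma 1 says that measures $\Sigma_b$ on $\Omega\times\mathbb R^q$ converge vaguely to $\Sigma=\nu(dz)W_z(d\varepsilon)$. We use the following consequence.

Let $f_b\ge0$ be uniformly bounded and supported in one compact set. Let $f_*(p)$ and $f^*(p)$ be the lower and upper limits of $f_b(p')$ as $b\to\infty$ and $p'\to p$. Then
$$\int f_*\,d\Sigma\le\liminf\int f_b\,d\Sigma_b\le\limsup\int f_b\,d\Sigma_b\le\int f^*\,d\Sigma.\tag{4}$$
To see this, apply the portmanteau theorem to the semicontinuous envelopes of $\inf_{b\ge b_0}f_b$ and $\sup_{b\ge b_0}f_b$, and let $b_0\to\infty$.

### B.1 Proof of Theorem 2

The instructions are Lipschitz near $T(B)$. By induction over them,
$$|z^b-T(X)|=O(h)\tag{5}$$
uniformly in $X\in B$ and in the offsets.

Let $\rho_b(z)$ be the average of $\rho$ over the cell $x+[0,h)^d$, where $x$ is the input part of $z$. By soundness, a grid input has probability $h^d\rho_b$. Hence, for large $b$,
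$$\Pi_b(\varphi)=\int\varphi(z)\,\rho_b(z)\,\chi(\varepsilon)\,d\Sigma_b .\tag{6}$$
In a fixed mode, $\chi=1_Q$. Under stochastic rounding, $\chi(\varepsilon)=\prod_j(1-|\varepsilon_j|)_+$. Indeed, $v$ is rounded to the integer $n$ with probability $(1-|n-v|)_+$, and the same function tests whether the integer $NG_{r+l}$ is zero.

By (5), we may insert in (6) a compactly supported cutoff equal to $1$ near $T(B)$. If $\varphi$ and $\rho$ are continuous at $z$, then $\varphi(z')\rho_b(z')\to\varphi(z)\rho(z)$ as $z'\to z$ and $b\to\infty$.

**(a)** Apply (4) to (6).

**(b)** We arrange that $W_z(\partial Q)=0$ for $\Pi$-almost every $z$, after which (a) applies.

Suppose constraint $j$ is linear, and let $H$ be a common denominator of its slopes. At grid points, $H\varepsilon_j\in\mathbb Z$ for large $b$. The vector $H\nabla G_j$ is a relation $A^\top\xi$ with dyadic value, so $\xi\cdot\theta_C\in\mathbb Z$. Thus $H\varepsilon_j=\xi\cdot L\varepsilon$ is also an integer on the support of $W_z$. Increasing $o_j$ by a sufficiently small amount therefore changes neither $\Pi_b$ nor $W_z(Q)$. It moves both $j$-th faces of $Q$ off the support.

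Suppose instead that constraint $j$ is not pinned on $C$. By analyticity, $\nabla G_j(z)$ is outside the row space of $A$ for almost every $z\in C$. For those $z$, the $j$-th unit vector is outside the row space of $L(z)$. So $\varepsilon_j$ is nonconstant on every subspace $\{L\varepsilon=y\}$, and the $j$-th faces are $W_z$-null.

**(c)** Here $\chi$ is continuous, so (4) gives convergence with $w=W_z(\chi)$. Its transform is $\hat\chi(\lambda)=\prod_j\operatorname{sinc}^2\lambda_j$.

The series $\sum_\xi\hat\chi(L^\top\xi)$ converges. To see this, keep only the factors for $s$ independent columns of $L$. This bounds it by a constant times the sum of $\prod(1+\lambda_j^2)^{-1}$ over a lattice in $\mathbb R^s$.

Apply (3) to mollifications of $\chi$ and use dominated convergence. Pairing $\xi$ with $-\xi$ gives (1). ∎

### B.2 Proof of Theorem 3

For rational $\kappa_C$, the sequence $-2^b\kappa_C$ modulo $\mathbb Z^s$ is eventually periodic. Let $P$ be a common period and fix a residue class. On it, each phase eventually equals a constant $\theta_C$.

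By a partition of unity, work in one small chart. Split $\varepsilon=(\varepsilon',\varepsilon'')$ so that the $s$ columns of $L$ belonging to $\varepsilon''$ form an invertible matrix throughout the closure of the chart. The function
$$Y(u,\varepsilon,h)=\big(A\zeta(u,h\varepsilon)-\kappa_C\big)/h$$
extends analytically to $h=0$, where it equals $L\varepsilon$. At grid points, $Y\in\theta_C+\mathbb Z^s$. For bounded $\varepsilon$, only finitely many values $y$ occur, and for small $h$ the value is the point of $\theta_C+\mathbb Z^s$ nearest to $L\varepsilon$.

Fix $y$. By the implicit function theorem, the equation $Y=y$ determines $\varepsilon''$ as an analytic function of $(u,\varepsilon',h)$, for bounded $\varepsilon'$ and small $h$. Each inequality defining $Q$ becomes a sign condition on a convergent series
$$\sum_{p\ge0}\gamma_p(u,\varepsilon')\,h^p$$
with analytic coefficients.

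If all coefficients vanish identically, the condition has a constant truth value. Otherwise, the first coefficient that is not identically zero vanishes only on a null set. Away from that set, its sign decides the condition for all small $h$, locally uniformly.

The part of $\Sigma$ belonging to $y$ is absolutely continuous in the coordinates $(u,\varepsilon')$. Rewrite the indicator in (6) as the above function of $(u,\varepsilon',y,h)$. Then $f_*=f^*$ almost everywhere, and (4) gives convergence. ∎

## C Proofs of Theorem 4 and Corollary 5

Every sequence of bitwidths has a stable subsequence. To prove consistency, it therefore suffices to show that $w=1$ along every stable sequence.

We also use the following fact. If a multiplier $\lambda_j(a,\cdot)$ is a nonzero integer on a subset of $C$ of positive measure, then it takes one such value on a set of positive measure. By analyticity, it is then constant on $C$.

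### C.1 Proof of Theorem 4

**(b)** For a self-dithering path, every term of (1) with $\xi\ne0$ vanishes on live components, so $w=1$.

Conversely, if $\kappa_C$ is dyadic, then $\theta_C=0$ and all terms of (1) are nonnegative. The term $\xi=0$ equals $1$. A relation violating Definition 7 contributes a term that is positive almost everywhere on a live component. Hence $\lim\Pi_b(1)>\Pi(1)$.

**(a), sufficiency.** Adjust the offsets as in the proof of Theorem 2(b), so that $W_z(\partial Q)=0$ almost everywhere. We have $|\widehat{1_Q}(\lambda)|=\prod_j|\operatorname{sinc}\lambda_j|$. For a self-dithering path, (3) therefore gives $W_z(1_Q*\eta)=1$ for every smooth compactly supported probability density $\eta$. Shrinking $\eta$ to a point gives $W_z(Q)=1$.

**(a), necessity.** Fix a stable sequence and a live component $C$. Write $Q_o$ for the cube with offsets $o\in[0,1)^q$. For every $o$, consistency and Theorem 2(a) imply
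$$W_z(Q_o^\circ)\le1\le W_z(\overline{Q_o})\quad\text{for $\Pi$-almost every }z .$$
For each $z$, we have $W_z(\partial Q_o)=0$ for almost every $o$. By Fubini's theorem, $\Pi$-almost every $z\in C$ satisfies $W_z(Q_o)=1$ for almost every $o$. Fix such a $z$.

Let $U$ be uniform on $(-1,0)^q$. The density of $L(z)U$ on the torus $\mathbb R^s/\mathbb Z^s$ is $f(\theta)=W_{z,\theta}(Q_0)$. It vanishes almost everywhere outside the image $S$ of $(-1,0)^q$.

Since $W_z(Q_o)=f(\theta_C-Lo)$, we have $f=1$ almost everywhere on $\theta_C+S$. So $\theta_C+S\subseteq S$ up to a null set. These two sets have equal measure, and hence $f=1_S$ almost everywhere. As $f$ integrates to $1$, it follows that $f=1$ almost everywhere on the torus.

All nonconstant Fourier coefficients of $f$ therefore vanish. That is, $\prod_j\operatorname{sinc}\lambda_j(a,z)=0$ for each nonzero $a\in\Lambda_C$. This holds on a set of $z$ of positive measure, so the fact above shows that the path is self-dithering. ∎

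### C.2 Proof of Corollary 5

We use three standard algorithms for semialgebraic sets defined over the real algebraic numbers: quantifier elimination, computation of algebraic sample points, and computation of connected components [1].

The part of $M$ above the open box is semialgebraic. Each of its components $C'$ is open in a live component, and every live component contains one. By analyticity, relations, constant multipliers and pinned constraints can all be tested on $C'$.

Multipliers are defined for every real normal vector. The sets
$$V=\{a\in\mathbb R^D:a\cdot z\text{ is constant on }C'\},\qquad V_j=\{(a,t)\in V\times\mathbb R:\lambda_j(a,\cdot)\equiv t\text{ on }C'\}$$
are first-order definable linear subspaces. Repeatedly sampling a point outside the span found so far gives bases, and hence linear equations with real algebraic coefficients. Expanding those coefficients in a $\mathbb Q$-basis of their number field gives rational equations with the same integer solutions.

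Self-dithering now says that for every nonzero $a\in V\cap\mathbb Z^D$ there are an index $j$ and an integer $t\neq0$ with $(a,t)\in V_j$. This is a sentence of Presburger arithmetic, which is decidable. Given a basis of $V\cap\mathbb Z^D$, being pinned is a first-order condition over the reals. Linearity of an instruction is checked directly. ∎

## D Proofs of Theorem 6 and Proposition 7

### D.1 Proof of Theorem 6

Put $\delta=(\omega+\tfrac12)h$, and let $\tau\in\mathbb R^k$ have entries $(T(X)_{i_l}-c_l)/\delta$. By (5), there is a constant $K$ such that the widened test accepts when $|\tau|_\infty\le1-K/\omega$ and rejects when $|\tau|_\infty>1+K/\omega$.

In particular, accepted traces approach $M\cap T(B)$. Cover this compact set by finitely many charts and use a smooth partition of unity.

The change of variables $z\mapsto(x,G_1,\dots,G_r)$ is unitriangular. So in a chart, real traces are the points $\zeta(u,(0,\delta\tau))$, and
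$$(2\delta)^{-k}\,dx=2^{-k}J(u,(0,\delta\tau))\,du\,d\tau .$$
Replacing the test by $|\tau|_\infty\le1$ changes the integral by $O(1/\omega)$.

Both $T(X)$ and $z^b$ are within $O(\delta)$ of $\zeta(u,0)$. Dominated convergence now gives the limit $\Pi(\varphi)$. If $\rho$ and $\varphi$ are Lipschitz, the integrand differs from its limit by $O(\delta)$, which gives the stated rate.

For the last claim, fix $\omega$ in Section 2.1 and write $X=Y+ih$. Truncation accepts exactly when $-\omega Y\le i<(\omega+1)Y$. Except within $O(h)$ of the endpoints, there are $\lfloor\omega Y\rfloor+\lceil(\omega+1)Y\rceil$ such integers $i$. The limiting density of $Y$ is a step function, so it is not proportional to $Y$. ∎

### D.2 Proof of Proposition 7

**(a)** The gradients $\nabla G_j$ are linearly independent. So the multipliers of a nonzero relation are its integer coefficients in the given combination, and at least one is nonzero. By the same independence, no nonlinear constraint is pinned. Theorem 4 applies.

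**(b)** Fix the offsets, and let $x'\in\mathbb R^m$ list the inputs other than the $Z_l$. Given $x'$, an accepted trace is determined as follows. Set each observed value to $c_l$, execute the other instructions in order, and put $Z_l=c_l-v_l$.

The same elimination shows that $z\mapsto(x',G(z))$ has Jacobian $\pm1$, so $d\nu=dx'$. Near any point of $M$, each grid value of $x'$ thus extends to exactly one accepted grid trace, within $O(h)$ of $M$.

Hence $N^{-m}$ times the counting measure on accepted traces converges vaguely to $\nu$. Applying (4) to these measures and to $\varphi\rho_b$ gives consistency. For stochastic rounding, average over the offsets using bounded convergence. ∎

## E Proof of Theorem 8

**Relations.** Let $t_i$ be the products and $v_i$ the sums. The constraints are
$$P_i=t_i-\sigma Z_i,\qquad S_i=v_i-\mu-t_i,\qquad O_i=v_i-c_i .$$
The path is regular, and $M$ is parametrized by $(\mu,\sigma)$ through $Z_i=(c_i-\mu)/\sigma$, $t_i=c_i-\mu$ and $v_i=c_i$.

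The functions $1,\mu,\sigma,1/\sigma,\mu/\sigma$ are linearly independent. So the relation lattice is the direct sum of the integer span of the $\nabla S_i$ and $\nabla O_i$ with
$$\Lambda_0=\Big\{a\in\mathbb Z^n:\sum_i a_i=\sum_i a_ip_i=0\Big\},$$
where $a\in\Lambda_0$ stands for the linear form $\sum_i a_iZ_i$.

All relations have dyadic values, so the full sequence of bitwidths is stable with phase $0$. The $Z$-coordinates of $\nabla P_i$ sum to $-\sigma\neq0$, so no product is pinned. Theorem 2(b) applies.

**The factor.** We have $P_i+S_i-O_i=c_i-\mu-\sigma Z_i$. For $a\in\Lambda_0$, both $\sum a_i$ and $\sum a_iZ_i$ vanish on $M$. Therefore, on $M$,
$$\sum_ia_i\nabla Z_i=-\frac1\sigma\sum_ia_i\,(\nabla P_i+\nabla S_i-\nabla O_i).$$
The relations $\nabla S_i$ and $\nabla O_i$ force the corresponding errors to be integers, and hence zero inside $Q$. These rows of $L$ form an identity block and contribute weight $1$.

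Let $o$ be the common offset of the products. Then $w=W^0\big((o-1,o]^n\big)$, where by (3) the measure $W^0$ on $\mathbb R^n$ satisfies
$$W^0(\psi)=\sum_{a\in\Lambda_0}\hat\psi(a/\sigma).$$
Poisson summation gives
$$\sigma^n\sum_{\xi\in\mathbb Z^n}\psi\big(\sigma(\xi-y)\big)=\sum_{a\in\mathbb Z^n}\hat\psi(a/\sigma)\,e(-a\cdot y).$$
Put $y_i=\alpha+p_i\beta$ and average over $(\alpha,\beta)\in[0,1)^2$. Exactly the terms with $a\in\Lambda_0$ survive, so the average of the left side defines the measure $W^0$.

Evaluate this measure on the cube. Its $i$-th factor counts the integers in $\big(y_i+(o-1)/\sigma,\ y_i+o/\sigma\big]$. A translation of $\alpha$ absorbs $o$, and the choice of endpoints affects only a null set. This proves (2).

**(b)** We have $K_\sigma\le\lceil1/\sigma\rceil$, with equality on $I=(-\gamma,0]$. The inequality gives the upper bound.

For the lower bound, consider the parallelogram where $\alpha\in I$ and $\alpha+R\beta\in I$. It has area $\gamma^2/R$. It embeds in the torus because $I$ is half-open and has length at most $1$. On it, every $\alpha+p_i\beta$ lies in $I$ by convexity, so all $n$ factors are maximal.

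**(c)** For $\sigma\ge1$ we have $\gamma=1/\sigma$, so (b) gives the lower bound. For the upper bound, use $K_\sigma\le1$ to discard all factors except one with $p_i=0$ and one with $p_i=R$. The pair $(\alpha,\alpha+R\beta)$ is uniform on the torus, and $K_\sigma$ has mean $1/\sigma$. So the integral in (2) is at most $\sigma^{-2}$.

**(a)** Put $\tau=1/\sigma$. The integral in (2) is the sum, over $\xi\in\mathbb Z^n$, of the areas of the slices at height $\tau$ of the polyhedra
$$\big\{(\alpha,\beta,\tau):\ 0\le\alpha,\beta\le1,\ \ 0\le\xi_i-\alpha-p_i\beta\le\tau\text{ for all }i\big\}.$$
For bounded $\tau$, only finitely many slices are nonempty. So the integral is a piecewise polynomial of degree at most $2$ in $\tau$, and it is positive by (b).

If $w$ were constant on an interval, the integral would there be a nonzero multiple of $\tau^n$. This is impossible for $n\ge3$. ∎
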